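\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}[1]{\mathrm{dom}(#1)}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}

\title{Composite Convex Optimization with Global Inexact Oracles:\\ Local Acceleration by Exactly a Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $(\delta_0,\delta_1)$-global inexact oracle of Sun, Necoara, and Tran-Dinh bounds a convex function from both sides in a norm that changes with the query point. Its condition number is $\kappa=\big(\frac{1+\delta_0}{1-\delta_0}\big)^2$. We prove that, in unrestricted dimension, the optimal number of calls for reducing the objective gap from $\Delta\le\kappa^{-4}$ to $\eps$ is
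\[
(1+o(1))\,\kappa\int_\eps^\Delta\frac{dG}{G\,\ln\min\{\kappa,G/\delta_1\}}
\]
as $\kappa$, $\Delta/\eps$, and $\eps/\delta_1$ tend to infinity. For $\delta_1=0$ this equals $(1+o(1))\frac{\kappa}{\ln\kappa}\ln\frac{\Delta}{\eps}$. Thus the inexact proximal Newton method can be improved by a factor of order $\ln\kappa$, but the $\sqrt\kappa$ complexity available in a fixed norm cannot be reached. The lower bound holds for every $\Delta$ and for randomized methods, with exact values and gradients and no regularizer. The upper bound is attained for composite problems by a deterministic scheme whose momentum has a power-law memory.
\end{abstract}

\section{Introduction}
The subject of this paper is the oracle complexity of the problem
\begin{equation}\label{eq:prob}
F^\star=\min_{x\in\R^p}\big\{F(x):=f(x)+R(x)\big\},
\end{equation}
in which both terms are proper, closed, and convex. The regularizer $R$ is known, whereas $f$ is seen only through the global inexact oracle of Sun, Necoara, and Tran-Dinh \cite{SNT}. At a point $x$, this oracle supplies an approximate value, an approximate gradient, and a matrix $H(x)\succ0$. These satisfy the two standard inequalities for self-concordant functions, up to a relative error $\delta_0$ in the local norm and an additive error $\delta_1$. The curvatures of the upper and lower models differ by the factor
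\[
\kappa:=\Big(\frac{1+\delta_0}{1-\delta_0}\Big)^2 .
\]

\paragraph{Why a lower bound?}
The oracle covers self-concordant functions at $\delta_0=0$ and convex functions with Lipschitz gradient at $\delta_0=1$. The inexact proximal Newton algorithm (iPNA) of \cite{SNT} handles this whole range, but for large $\kappa$ it behaves like a gradient method. On $f(x)=\frac12(1-\delta_0)^2x^2$ with $H\equiv1$, its stepsize gives $|x^{k+1}|\ge(1-1/\kappa)|x^k|$, so it needs $\Omega(\kappa\ln(1/\eps))$ iterations. When $H$ is constant, Nesterov's acceleration replaces $\kappa$ by $\sqrt\kappa$. We ask how much of this gain survives when $H$ moves, and what it costs in accumulated error.

\paragraph{Related work:}
The fixed-norm theory is due to Devolder, Glineur, and Nesterov \cite{DGN,DGNsc}. In the strongly convex case with additive error $\delta_1$, the gradient method decreases the gap like $e^{-\Omega(N/\kappa)}$ down to $\Oc(\delta_1)$, and the fast gradient method decreases it like $e^{-\Omega(N/\sqrt\kappa)}$ down to $\Oc(\sqrt\kappa\,\delta_1)$. Intermediate methods interpolate between the two \cite{DG}.

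For moving norms, the closest results we know are the $\Oc(\kappa\ln(1/\eps))$ bounds for Newton-type methods in \cite{KSJ,RSN}, where $\kappa$ is the ratio of two quadratic models in the Hessian norm. Optimal methods with inexact Hessians are known under Lipschitz continuity of the Hessian in a fixed norm \cite{Aga,Chen}, which is not assumed here. Acceleration is known to fail under Bregman relative smoothness \cite{DTAB,AO} and on negatively curved manifolds \cite{HM,CB}. In those settings the geometry is prescribed. Our example for deterministic methods has condition number at most $\kappa$ in a fixed Euclidean norm, and it is hard because the oracle discloses that norm slowly.

\paragraph{Our approach and contribution:}
The hard example is a chain in the style of \cite{Nes}. We replace its quadratic coupling by a one-sided version of the squared James norm \cite{James}, smoothed by infimal convolution as in other lower bounds \cite{GN}. The directions of the chain are hidden by the usual resisting oracle \cite{NY} or by a random embedding \cite{WS,CDHS}. The method builds on averaged quadratic minorants \cite{Nes,DFR}, predicted gradients \cite{RS}, and queries at averaged points \cite{Cut,JRGS}. Its new feature is that the predictions and the averages draw on past iterates at many time scales. We obtain the following results for large $\kappa$, $\Delta/\eps$, and $\eps/\delta_1$, where $\Delta$ bounds the initial gap.
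\begin{itemize}
\item[(a)] In high dimension, every method needs at least $(1-o(1))\frac{\kappa}{\ln\kappa}\ln\frac\Delta\eps$ calls. This holds for randomized methods, with $R=0$ and exact values and gradients. The bound increases when $\eps<\kappa\delta_1$ (Theorem~\ref{th:lower}).
\item[(b)] For $\Delta\le\kappa^{-4}$ and any large $A\le\kappa$, a deterministic method reaches the gap $\Oc(A^{-(1-o(1))N/\kappa}\Delta)+A\delta_1$ after $N$ calls (Theorem~\ref{th:upper}). Amplifying the oracle error by $A$ therefore buys a speed-up of $\ln A$.
\item[(c)] For $\Delta\le\kappa^{-4}$, the restarted method matches the lower bound, including the leading constant (Theorem~\ref{th:main}). In this region, passing from the gap $\kappa\delta_1$ to a large constant multiple of $\delta_1$ takes $\Theta(\kappa\ln\ln\kappa)$ calls.
\end{itemize}
Two limitations should be noted. We do not determine the optimal dependence on a large initial gap. Also, the matrices $H(x)$ in our examples are not Hessians, so the lower bound does not cover the local oracle of \cite{SNT} for self-concordant functions.

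\paragraph{Paper organization:}
Section~\ref{sec:model} defines the model and states the main theorem. Section~\ref{sec:lower} constructs the hard examples, and Section~\ref{sec:upper} presents the matching method. The lemmas are proved in the appendix.

\section{Global Inexact Oracles and Their Complexity}\label{sec:model}

\subsection{Basic notation and definitions}
We write $\norm{\cdot}$ for the Euclidean norm and $D_\varphi(y,x):=\varphi(y)-\varphi(x)-\ip{\nabla\varphi(x),y-x}$. The conjugate functions $\omega(r):=r-\ln(1+r)$ and $\omega_*(r):=-r-\ln(1-r)$ satisfy
\begin{equation}\label{eq:omega}
\tfrac{r^2}{2(1+r)}\le\omega(r)\le\tfrac{r^2}{2}\le\omega_*(r)\le\tfrac{r^2}{2(1-r)},\qquad 0\le r<1 .
\end{equation}
Given a triple $(\tilde f,g,H)$ with $H(x)\succ0$, put
\[
\ell_x(y):=\tilde f(x)+\ip{g(x),y-x},\qquad |h|_x:=(1+\delta_0)\ip{H(x)h,h}^{1/2}.
\]
A star denotes the dual norm. In this notation, the oracle of \cite{SNT} reads as follows.

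\begin{definition}
Let $\delta_0\in[0,1)$ and $\delta_1\ge0$. The triple $(\tilde f,g,H)$ is a \emph{$(\delta_0,\delta_1)$-global inexact oracle} of $f$ if, whenever $x\in\dom f$ and $|y-x|_x<1$, we have $y\in\dom f$ and
\begin{equation}\label{eq:oracle}
\omega\big(\kappa^{-1/2}|y-x|_x\big)\le f(y)-\ell_x(y)\le\omega_*\big(|y-x|_x\big)+\delta_1 .
\end{equation}
\end{definition}

Taking $y=x$ gives $\tilde f(x)\le f(x)\le\tilde f(x)+\delta_1$. Suppose that $f$ is differentiable on $\R^p$ and that some matrices $B(x)\succ0$ satisfy
\begin{equation}\label{eq:quad}
\tfrac12\ip{B(x)h,h}\le D_f(x+h,x)\le\tfrac\kappa2\ip{B(x)h,h}+\delta_1\qquad\forall x,h\in\R^p.
\end{equation}
Then $(f,\nabla f,(1-\delta_0)^{-2}B)$ is a $(\delta_0,\delta_1)$-global inexact oracle, by \eqref{eq:omega}.

\subsection{The main result}
A method knows $p$, $R$, $\delta_0$, $\delta_1$, $\Delta$, $\eps$, and a point $x^0$ with $F(x^0)-F^\star\le\Delta$. It may be randomized, and only its oracle calls are counted. Let $\Nc$ be the least number such that, in every dimension, some method making at most $\Nc$ calls returns a point $x$ with $F(x)-F^\star\le\eps$, with probability at least $\frac12$ on every instance. With the convention $G/0=+\infty$, define
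\[
\Lambda(G):=\ln\min\Big\{\kappa,\frac{G}{\delta_1}\Big\},\qquad \Tc:=\kappa\int_\eps^\Delta\frac{dG}{G\,\Lambda(G)} .
\]

\begin{theorem}\label{th:main}
For every $\xi\in(0,1)$ there is a constant $C_\xi$ such that the following statements hold whenever $\min\{\kappa,\Delta/\eps,\eps/\delta_1\}\ge C_\xi$.
\begin{itemize}
\item[$\mathrm{(a)}$] $\Nc\ge(1-\xi)\Tc$.
\item[$\mathrm{(b)}$] If $\Delta\le\kappa^{-4}$, then $\Nc\le(1+\xi)\Tc$.
\item[$\mathrm{(c)}$] If $\delta_1=0$, then $\Nc\le(1+\xi)\Tc+\Oc(\kappa^2\Delta+\kappa\ln\kappa)$ for every $\Delta$.
\end{itemize}
\end{theorem}

The proof is completed in Subsection~\ref{ss:final}. The integral is elementary:
\[
\Tc=\begin{cases}\dfrac{\kappa}{\ln\kappa}\ln\dfrac\Delta\eps&\text{if }\eps\ge\kappa\delta_1,\\[2ex]
\dfrac{\kappa}{\ln\kappa}\ln\dfrac{\Delta}{\kappa\delta_1}+\kappa\ln\dfrac{\ln\kappa}{\ln(\eps/\delta_1)}&\text{if }\delta_1<\eps\le\kappa\delta_1\le\Delta .\end{cases}
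\]
By (a) and (c), for $\delta_1=0$ and any initial gap, the best asymptotic contraction factor per call is $1-(1+o(1))\frac{\ln\kappa}{\kappa}$.

\subsection{Properties of the oracle near a solution}
When the gap is small, \eqref{eq:oracle} can be replaced by quadratic estimates on a known ellipsoid. The next lemma is proved in Appendix~\ref{ap:local}.

\begin{lemma}\label{le:local}
Let $\kappa$ exceed a suitable absolute constant, and let $\Delta,\delta_1\le\kappa^{-4}$. Define $\vartheta:=36/\sqrt\kappa$ and
\[
\Xc:=\{y:|y-x^0|_{x^0}\le9/\kappa\},\qquad \norm{h}_x^2:=\frac{|h|_x^2}{(1+\vartheta)\kappa},\qquad\bar\kappa:=(1+\vartheta)(1+2\vartheta)\kappa .
\]
Then $\Xc$ contains a minimizer of $F$, and for all $x,y\in\Xc$,
\begin{gather}
\tfrac12\norm{y-x}_x^2\le f(y)-\ell_x(y)\le\tfrac{\bar\kappa}2\norm{y-x}_x^2+\delta_1,\label{eq:loc1}\\
\tfrac1{2\bar\kappa}\big(\norm{g(y)-g(x)}_x^*\big)^2\le\tilde f(x)+\delta_1-\ell_y(x).\label{eq:loc2}
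\end{gather}
\end{lemma}

\section{Hard Examples and Lower Bounds}\label{sec:lower}
The usual chain is a row of stiff springs. A matrix that describes those springs would reveal the whole chain, so our $H(x)$ must be diagonal on the undiscovered coordinates. We modify the chain so that the coordinate lying $r$ places beyond the last discovered one has stiffness proportional to $1/r$, while the lower curvature controls a weighted maximum of all the undiscovered coordinates. Comparing the two costs a harmonic sum, which is the source of the logarithm.

\subsection{The chain}
Fix $\xi\in(0,\frac1{10}]$ and $\Delta>\eps>0$ with $\Lambda(\eps)\ge5/\xi^3$. Put $\nu:=5/(\xi^2\kappa)$, $u_1:=1$, and $s_1:=2\Delta$. As long as $G_j:=\frac12u_js_j$ exceeds $\eps$, define
\[
\gamma_j:=\frac{\Lambda(G_j)}{(1-5\xi)\kappa},\qquad s_{j+1}:=(1-\gamma_j)s_j,\qquad u_{j+1}:=(1-\nu)u_j .
\]
Let $M$ be the last index with $G_M>\eps$. The vector $s\in\R^M$ will be the minimizer. Set $k_j:=u_j/s_j$ for $1\le j\le M$ and $\eta_l:=(s_{l-1}-s_l)/u_l$ for $2\le l\le M$. Our choices give
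\begin{equation}\label{eq:par}
\nu\le\xi\gamma_j,\qquad\frac{8}{\xi\kappa}\le\gamma_j\le\xi,\qquad k_1\le\dots\le k_M,\qquad\eta_l\ge\frac{\gamma_{l-1}}{k_{l-1}} .
\end{equation}
For $t\in\R^M$, write $d_l(t):=t_{l-1}-t_l$ and $E_i(t):=\frac12\sum_{l=2}^id_l(t)^2/\eta_l$.

An \emph{arc} is a pair of indices $a<b$ with a height $z\in[0,1]$. A \emph{configuration} on $\{1,\dots,i\}$ is a possibly empty family of arcs with $1\le a_1<b_1\le a_2<b_2\le\dots\le i$. Its \emph{flux} $\rho=(\rho_2,\dots,\rho_M)$ has $\rho_l=z$ if $a<l\le b$ for an arc of height $z$, and $\rho_l=0$ otherwise. Its \emph{cost} $c$ is the sum of $\xi z^2/(2k_a)$ over the arcs with $a>1$.

Let $\Kc_i$ consist of those convex combinations $(\rho,c)$ of flux--cost pairs that satisfy $\rho_l\le u_l$ for all $l$. This set is compact and convex. For $1\le i\le M$, define
\begin{align*}
\Phi_i(t)&:=\max_{(\rho,c)\in\Kc_i}\Big\{\sum_{l=2}^i\big(\rho_ld_l(t)-\tfrac12\eta_l\rho_l^2\big)-c\Big\},\\
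\varphi_i(t)&:=-t_1+\big(1-\tfrac1\kappa\big)\Phi_i(t)+\tfrac1\kappa E_i(t)+\frac12\sum_{j<i}k_j\big(\nu t_j^2+\mathrm{dist}(t_j,[0,s_j])^2\big)+\frac12\sum_{j\ge i}k_jt_j^2 .
\end{align*}
We also put $\varphi_0(t):=\frac12\sum_jk_jt_j^2$. The hard function is $\varphi_M$, and the others are its truncations. As a function of the differences $d_l$, $\Phi_i$ is the conjugate of a strongly convex function. Hence it is convex and differentiable, its derivative is $h\mapsto\sum_l\rho_ld_l(h)$ for the maximizing $\rho$, and
\begin{equation}\label{eq:smooth}
0\le D_{\Phi_i}(t+h,t)\le E_i(h).
\end{equation}

\subsection{The local norms}
For $1\le n\le M$, let $Z_n:=\{t:t_n=\dots=t_M=0\}$. Define
\[
\tau_{nn}:=\frac{\gamma_n}2,\qquad\tau_{nj}:=\frac{\gamma_n}2+\sum_{n<l<j}\gamma_l+\frac{\delta_1}{G_n}\quad(j>n).
\]
Let $\pi_{nj}:=1/(\kappa\tau_{nj})$ if $j\ge n$ and $\tau_{nj}\le1$, and let $\pi_{nj}:=0$ otherwise. The squared norm used on $Z_n$ is
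\[
Q_n(h):=\tfrac2\kappa E_n(h)+\sum_{j=1}^M(\xi\nu+\pi_{nj})k_jh_j^2 .
\]
The following two lemmas are proved in Appendices~\ref{ap:count} and~\ref{ap:chain}.

\begin{lemma}\label{le:count}
We have $(1-8\xi)\Tc\le M\le\Tc+1$, and $\sum_j\pi_{nj}\le1-2\xi$ for every $n$.
\end{lemma}

\begin{lemma}\label{le:chain}
Let $1\le n\le M$ and $0\le i\le M$.
\begin{itemize}
\item[$\mathrm{(a)}$] $\varphi_M(0)=0$, $\varphi_M(s)=-\Delta$, and $\varphi_M(t)\ge-\Delta+\frac12k_M(t_M-s_M)^2$ for all $t$.
\item[$\mathrm{(b)}$] The functions $\varphi_n,\dots,\varphi_M$ have the same values and gradients on $Z_n$.
\item[$\mathrm{(c)}$] If $i\le n$ or $t\in Z_n$, then
\[
\tfrac12Q_n(h)\le D_{\varphi_i}(t+h,t)\le\tfrac\kappa2Q_n(h)+\delta_1\qquad\forall h\in\R^M .
\]
The term $\delta_1$ can be omitted when $i\le n$.
\end{itemize}
\end{lemma}

\subsection{Hiding the coordinates}
Split $x\in\R^{MD}$ into blocks $x_1,\dots,x_M\in\R^D$. Choose unit vectors $v_j\in\R^D$ and put $t_j(x):=\ip{v_j,x_j}$. Define functions $f_i$ and matrices $B_n\succ0$ by
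\begin{align*}
f_i(x)&:=\varphi_i(t(x))+\frac12\sum_jk_j\big(\norm{x_j}^2-t_j(x)^2\big),\\
\ip{B_nh,h}&:=\tfrac2\kappa E_n(t(h))+\sum_j(\xi\nu+\pi_{nj})k_j\norm{h_j}^2 .
\end{align*}
Both $f_n$ and $B_n$ depend only on $v_1,\dots,v_n$. Decompose each $h_j$ along $v_j$ and its orthogonal complement. Lemma~\ref{le:chain}(c) handles the first components, and the bounds $1/\kappa\le\xi\nu+\pi_{nj}\le1$ handle the second. We obtain
\begin{equation}\label{eq:big}
\tfrac12\ip{B_nh,h}\le D_{f_i}(x+h,x)\le\tfrac\kappa2\ip{B_nh,h}+\delta_1\qquad\text{if }i\le n\text{ or }t(x)\in Z_n .
\end{equation}

A random query is almost orthogonal to the $v_j$, but not exactly. For randomized methods we therefore need a version of $f_M$ that ignores very small coordinates. It is constructed in Appendix~\ref{ap:robust}.

\begin{lemma}\label{le:robust}
There are $\zeta_1,\zeta_2>0$, independent of $D$ and of $v=(v_1,\dots,v_M)$, and for each $v$ a differentiable convex function $\hat f$ on $\R^{MD}$, with the following properties. Put
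\[
\hat Z_n:=\{x:\norm x>\zeta_2\}\cup\{x:|t_j(x)|\le\zeta_1\text{ for all }j\ge n\}.
\]
\begin{itemize}
\item[$\mathrm{(a)}$] $\hat f(0)=0$, $\min\hat f=-\Delta$, and $\hat f>-\Delta+\eps$ on $\hat Z_M$.
\item[$\mathrm{(b)}$] For $x\in\hat Z_n$, both $\hat f(x)$ and $\nabla\hat f(x)$ are functions of $x,v_1,\dots,v_n$.
\item[$\mathrm{(c)}$] If $x\in\hat Z_n$ or $n=M$, then for all $h$,
\[
\tfrac{1-\xi}2\ip{B_nh,h}\le D_{\hat f}(x+h,x)\le\tfrac{(1+\xi)\kappa}2\ip{B_nh,h}+\delta_1 .
\]
\end{itemize}
\end{lemma}

\subsection{The lower complexity bound}

\begin{theorem}\label{th:lower}
Let $\xi\in(0,\frac1{10}]$, $\Delta>\eps>0$, and $\Lambda(\eps)\ge6/\xi^3$. Consider the instances with $R=0$, $\dom f=\R^p$, $\tilde f=f$, and $g=\nabla f$.
\begin{itemize}
\item[$\mathrm{(a)}$] In some dimension $p\le(\Tc+2)^2$, every deterministic method needs at least $(1-8\xi)\Tc$ calls in the worst case to reach the gap $\eps$.
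\item[$\mathrm{(b)}$] In some finite dimension, every randomized method needs at least $(1-10\xi)\Tc$ calls in the worst case to reach the gap $\eps$ with probability $\frac12$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Take $D:=M+1$, $f:=f_M$, and $x^0:=0$. Let $n(x)$ be the least $n$ with $t(x)\in Z_n$, or $M$ if there is none. By \eqref{eq:big}, the matrices $B(x):=B_{n(x)}$ satisfy \eqref{eq:quad}, so they define a global inexact oracle for every $v$. If $t(x)\in Z_n$, then Lemma~\ref{le:chain}(b) shows that the answer at $x$ is determined by $x,v_1,\dots,v_n$.

Suppose that a method makes $M-1$ queries $x^1,\dots,x^{M-1}$ and returns $x^M$. Once $x^n$ is produced, choose $v_n$ orthogonal to the $n$-th blocks of $x^1,\dots,x^n$. For the final $v$ we have $t(x^n)\in Z_n$ for all $n$. Hence each answer can be computed when it is requested, and all answers agree with the final instance. By Lemma~\ref{le:chain}(a), the initial gap is $\Delta$ and the gap at $x^M$ is at least $\frac12k_Ms_M^2=G_M>\eps$. So at least $M$ calls are needed, and Lemma~\ref{le:count} gives the claim.

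(b) Carry out the construction with $(1-2\xi)\kappa$ in place of $\kappa$. This lowers $\Lambda$ by less than $1$, and it yields $M\ge(1-8\xi)(1-2\xi)\Tc\ge(1-10\xi)\Tc$. Take $f:=\hat f$ and $B(x):=(1-\xi)B_{n(x)}$, where $n(x)$ is now defined by the sets $\hat Z_n$. Since $(1+\xi)(1-2\xi)\le1-\xi$, Lemma~\ref{le:robust}(c) gives \eqref{eq:quad} with the original $\kappa$. For $n<M$, the answer at $x\in\hat Z_n$ equals $\mathcal A_n(x,v_1,\dots,v_n)$ for some map $\mathcal A_n$, which we extend to all arguments.

Draw the $v_j$ independently and uniformly from the unit sphere. Run a method with $M-1$ calls, answering its $n$-th query by $\mathcal A_n$. Then $x^n$ is independent of $v_n,\dots,v_M$, and Chebyshev's inequality gives $\mathbb P(x^n\notin\hat Z_n)\le\zeta_2^2/(D\zeta_1^2)$. If $D>2M\zeta_2^2/\zeta_1^2$, then with probability greater than $\frac12$ we have $x^n\in\hat Z_n$ for all $n\le M$. On this event the run coincides with the run on the true oracle, and its output fails by Lemma~\ref{le:robust}(a). Hence the failure probability exceeds $\frac12$ for some fixed $v$.
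\end{proof}

\section{A Proximal Newton-Type Method with Long Memory}\label{sec:upper}
We now work under the assumptions of Lemma~\ref{le:local}. We add the indicator function of $\Xc$ to $R$, which leaves $F^\star$ unchanged. From here on we use only \eqref{eq:loc1} and \eqref{eq:loc2}, so the scheme may be started at any point of $\dom R\subseteq\Xc$.

\subsection{The scheme}
Fix a horizon $N$ and weights $a_0,\dots,a_N>0$. For $1\le n\le N$, fix numbers $\beta_{nj}\ge0$ with $\sum_{j=0}^{n-1}\beta_{nj}=1$. Given $S_{-1}>0$, define
\[
w_{nj}:=\frac{\bar\kappa a_n^2\beta_{nj}^2}{a_j},\qquad I_n:=\sum_{j<n}w_{nj},\qquad O_n:=\sum_{i>n}w_{in},\qquad S_n:=S_{-1}+\sum_{j=0}^na_j .
\]
Sums of $w_{ij}$ always run over pairs with $0\le j<i\le N$. We require
\begin{equation}\label{eq:cut}
K_n:=\sum_{j\le n\le i}w_{ij}\le S_{n-1},\qquad0\le n\le N .
\end{equation}
The numbers $r_n:=S_n-\sum_{j\le n<i}w_{ij}$ then satisfy $r_{n-1}-O_n=S_{n-1}-K_n\ge0$ and $r_n=r_{n-1}-O_n+a_n+I_n$. Put
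\[
\phi_j:=\ell_{x^j}+R,\qquad\Psi_n(y):=\sum_{j=0}^na_j\big(\phi_j(y)+\tfrac12\norm{y-x^j}_{x^j}^2\big).
\]
Starting from $z^0:=x^0$, compute for $n=1,\dots,N$:
\begin{equation}\label{eq:scheme}
\left\{\begin{aligned}
y^n&:=\arg\min_y\Big\{\Psi_{n-1}(y)+a_n\sum_{j<n}\beta_{nj}\ip{g(x^j),y}+a_nR(y)\Big\},\\
x^n&:=\Big(a_ny^n+\sum_{j<n}w_{nj}x^j+O_nz^{n-1}\Big)\big/(a_n+I_n+O_n),\\
z^n&:=\big((r_{n-1}-O_n)z^{n-1}+(a_n+I_n)x^n\big)\big/r_n .
\end{aligned}\right.
\end{equation}
Iteration $n$ makes one oracle call, at $x^{n-1}$, and solves one scaled proximal subproblem exactly. All the points remain in $\dom R$.

\paragraph{The weights:}
Choose $\gamma>0$, a real number $b$, and an integer $m$ with $1\le b\le m\le1/\gamma$. Let $\lambda_n:=\sum_{r=1}^{\min\{n,m\}}\frac1{r+b}$ for $n\ge1$, let $\lambda_0:=\lambda_1$, and let $\mu_n:=\max\{\lambda_n,\sqrt{\lambda_n}\}$. We take
\begin{equation}\label{eq:weights}
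a_n:=\frac{\mu_ne^{\gamma n}}{\bar\kappa},\qquad\beta_{nj}:=\begin{cases}\dfrac1{\lambda_n(n-j+b)}&\text{if }n-j\le m,\\0&\text{otherwise.}\end{cases}
\end{equation}
Thus an iterate of age $r$ enters the predicted gradient with weight proportional to $1/(r+b)$, and it enters $x^n$ with weight of order $1/(r+b)^2$. The next lemma is proved in Appendix~\ref{ap:weights}.

\begin{lemma}\label{le:weights}
There is an absolute constant $C_0$ with the following property. If $S_{-1}=C_0$ and $\lambda_m\ge\max\{1,\bar\kappa(e^\gamma-1)e^{2\gamma m}\}$, then \eqref{eq:cut} holds, $S_N\ge e^{\gamma N}$, and $\sum w_{ij}\le C_0e^{\gamma N}/(b\gamma)$.
\end{lemma}

\subsection{Convergence rate and error accumulation}

\begin{theorem}\label{th:upper}
There is an absolute constant $C\ge1$, and for every $\xi\in(0,1)$ a constant $A_\xi$, such that the following holds. If $A_\xi\le A\le\kappa$ and $\Delta,\delta_1\le\kappa^{-4}$, then \eqref{eq:scheme} with suitable weights \eqref{eq:weights} satisfies
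\[
F(z^N)-F^\star\le C\,A^{-(1-\xi)N/\kappa}\Delta+A\delta_1 .
\]
\end{theorem}

\begin{proof}
Let $\psi_n:=\min\Psi_n$ and $U_n:=\phi_n(x^n)+\delta_1\ge F(x^n)$. By \eqref{eq:loc1}, $\phi_n\le F$ and $\psi_n\le(S_n-S_{-1})F^\star$.

\emph{Step 1: One iteration.} At any $y$, the objective defining $y^n$ exceeds its minimum by at least $\frac12\sum_{j<n}a_j\norm{y-y^n}_{x^j}^2$. Dropping the last quadratic term of $\Psi_n$, we get
\[
\Psi_n(y)\ge\psi_{n-1}+a_n\phi_n(y^n)+\sum_{j<n}\Big(\tfrac{a_j}2\norm{y-y^n}_{x^j}^2+a_n\beta_{nj}\ip{g(x^n)-g(x^j),y-y^n}\Big).
\]
We minimize each summand in its own norm and apply \eqref{eq:loc2} to the pair $(x^j,x^n)$. This gives
\[
\psi_n\ge\psi_{n-1}+a_n\phi_n(y^n)+\sum_{j<n}w_{nj}\big(\phi_n(x^j)-U_j\big).
\]
By the convexity of $\phi_n$ and $F$, the last two lines of \eqref{eq:scheme} then imply
\begin{align*}
(a_n+I_n+O_n)(U_n-\delta_1)&\le\psi_n-\psi_{n-1}+\sum_{j<n}w_{nj}U_j+O_nF(z^{n-1}),\\
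r_nF(z^n)&\le(r_{n-1}-O_n)F(z^{n-1})+(a_n+I_n)U_n .
\end{align*}
The sum of these inequalities is $\Pc_n\le\Pc_{n-1}+(a_n+I_n+O_n)\delta_1$, where
\[
\Pc_n:=r_n\big(F(z^n)-F^\star\big)+\sum_{j\le n<i}w_{ij}(U_j-F^\star)+(S_n-S_{-1})F^\star-\psi_n .
\]

\emph{Step 2: Summation.} For $y\in\dom R$, apply the upper bound in \eqref{eq:loc1} at the point $x^0+(y-x^0)/\bar\kappa$. It yields
\[
F^\star\le\big(1-\tfrac1{\bar\kappa}\big)F(x^0)+\tfrac1{\bar\kappa}\big(\phi_0(y)+\tfrac12\norm{y-x^0}_{x^0}^2\big)+\delta_1 .
\]
Hence $a_0F^\star-\psi_0\le\bar\kappa a_0(\Delta+\delta_1)$. Since $\bar\kappa a_0=\mu_0\le1$, we have $\Pc_0\le(C_0+2)(\Delta+\delta_1)$. Also, $\Pc_N\ge S_N(F(z^N)-F^\star)$. Under the hypothesis of Lemma~\ref{le:weights}, and because $b\gamma\le1$, it follows that
\[
F(z^N)-F^\star\le\frac{\Pc_0+2\delta_1\sum w_{ij}}{S_N}+\delta_1\le Ce^{-\gamma N}\Delta+\frac{C\delta_1}{b\gamma},\qquad C:=3C_0+3 .
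\]

\emph{Step 3: Parameters.} Choose $\gamma:=(1-\xi)\ln A/\kappa$, $m:=\lfloor\xi/(8\gamma)\rfloor$, and $b:=mA^{\xi/4-1}$. Since $\gamma\le\ln A/A$, for large $A$ we have $m\ge\xi/(16\gamma)$ and $b\ge1$. Moreover, as $A\to\infty$,
\[
\lambda_m\ge\ln\tfrac m{2b}=(1-\tfrac\xi4)\ln A-\ln2,\qquad\bar\kappa(e^\gamma-1)e^{2\gamma m}\le(1+o(1))(1-\xi)e^{\xi/4}\ln A .
\]
Because $(1-\xi)e^{\xi/4}<1-\frac\xi4$, Lemma~\ref{le:weights} applies for large $A$. Finally, $C/(b\gamma)\le16CA^{1-\xi/4}/\xi\le A$ for large $A$.
\end{proof}

\begin{remark}
Under \eqref{eq:quad}, the estimates \eqref{eq:loc1} and \eqref{eq:loc2} hold on $\Xc=\R^p$ with $\bar\kappa=\kappa$ in the norms given by $B(x)$, so no bound on $\Delta$ is needed. In particular, suppose that $\nabla^2f\succ0$ and that $f$ is relatively smooth and relatively convex on all of $\R^p$ in the sense of \cite{RSN}, with ratio $\kappa$. Then Theorem~\ref{th:upper} improves the $\kappa\ln(\Delta/\eps)$ bound for Newton's method by a factor of order $\ln\kappa$.
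\end{remark}

\subsection{The proof of Theorem~\ref{th:main}}\label{ss:final}
It suffices to obtain factors $1\pm\Oc(\xi)$ for small $\xi$. Statement (a) is Theorem~\ref{th:lower}(b).

(b) Let $q_0:=(2C)^{1/\xi}$. For $\Delta/\eps\ge q_0$, we can write $\Delta/\eps$ as an integer power of some $q\in[q_0,q_0^2]$. We divide the gap by $q$ in each stage, restarting \eqref{eq:scheme} from the previous output and keeping the same $\Xc$. To pass from $qG$ to $G$, take $A:=\frac12e^{\Lambda(G)}$, so that $A\delta_1\le G/2$. By Theorem~\ref{th:upper}, the stage needs at most
\[
\Big\lceil\frac{\kappa\ln(2Cq)}{(1-\xi)\ln A}\Big\rceil\le1+\frac{(1+\xi)\kappa\ln q}{(1-\xi)\ln A}
\]
calls. If $C_\xi$ is large, then $A\ge A_\xi$, $\xi\kappa\ge\ln A$, and $\Lambda\le\ln A+\ln(2q)\le(1+\xi)\ln A$ on $[G,qG]$. The cost of the stage is therefore at most $1+\Oc(\xi)$ times the contribution of $[G,qG]$ to $\Tc$. Summing over the stages proves (b).

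(c) At the current point $x$, move to the minimizer of $\ell_x(y)+R(y)+\omega_*(|y-x|_x)$, with the original $R$. Apply \eqref{eq:descent} of Appendix~\ref{ap:local} along the segment from $x$ to a solution. It shows that a gap $G$ falls by at least $\min\{G/(6\kappa),1/(144\kappa^2)\}$. After $\Oc(\kappa^2\Delta+\kappa\ln\kappa)$ such steps, the gap is at most $\kappa^{-4}$. Theorem~\ref{th:upper} with $A=\kappa$ then finishes the proof. \qed

\appendix
\section{The Proofs of the Technical Lemmas}

\subsection{The proof of Lemma~\ref{le:local}: Quadratic estimates}\label{ap:local}
We use $\omega(r)\ge r^2/3$ and $\omega_*(r)\le r^2$ for $r\le\frac12$, and we take $\kappa$ large.

First, $\ell_x\le f$ on all of $\R^p$. Indeed, let $|h|_x=1$. The convex function $e(r):=(f-\ell_x)(x+rh)$ is nonnegative on $[0,1)$, and $e(0)\le\delta_1\le\frac1{12\kappa}\le e(\frac12)$. So it is nondecreasing for $r\ge\frac12$.

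Next, let $x,y\in\dom F$ with $r:=|y-x|_x\le\frac12$, and put $y':=x+(y-x)/(6\kappa)$. The convex function $\ell_x+R$ is at most $F(x)$ at $x$ and at most $F(y)-r^2/(3\kappa)$ at $y$. Therefore
\begin{equation}\label{eq:descent}
F(y')-\delta_1\le\ell_x(y')+R(y')+\omega_*(|y'-x|_x)\le F(x)-\frac{F(x)-F(y)}{6\kappa}-\frac{r^2}{36\kappa^2}.
\end{equation}
This estimate does not use the bound on $\Delta$. If the convex set $\{F\le F(x^0)\}$ were not contained in $\Xc$, it would contain a point $y$ with $|y-x^0|_{x^0}=9/\kappa$. Then \eqref{eq:descent} would give $\Delta+\delta_1\ge\frac94\kappa^{-4}$, which is false. So $\Xc$ contains a minimizer.

Now let $x\in\Xc$ and $|h|_x=\frac12$, and suppose that $|h|_{x^0}<\frac1{4\sqrt\kappa}$. We bound a second difference from below by \eqref{eq:oracle} at $x$, and from above by \eqref{eq:oracle} at $x^0$:
\[
\frac1{6\kappa}-2\delta_1\le f(x+h)+f(x-h)-2f(x)\le2\Big(\frac9\kappa+\frac1{4\sqrt\kappa}\Big)^2+2\delta_1 .
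\]
This is false for large $\kappa$. Hence $|\cdot|_x\le2\sqrt\kappa\,|\cdot|_{x^0}$, and so $|y-x|_x\le\vartheta$ for all $x,y\in\Xc$. Now \eqref{eq:loc1} follows from \eqref{eq:oracle} and \eqref{eq:omega}.

Finally, $\ell_y(x+h)\le\ell_x(x+h)+\omega_*(|h|_x)+\delta_1$ whenever $|h|_x<1$. Optimizing over $h$ shows that $\sigma:=|g(y)-g(x)|_x^*$ satisfies
\[
\omega(\sigma)\le\tilde f(x)+\delta_1-\ell_y(x)\le\omega_*(\vartheta)+2\delta_1 .
\]
Thus $\sigma\le2\vartheta$, so $\omega(\sigma)\ge\sigma^2/(2+4\vartheta)$. This is \eqref{eq:loc2}. \qed

\subsection{The proof of Lemma~\ref{le:count}: Chain length and harmonic sums}\label{ap:count}
The function $\Lambda$ is nondecreasing and $1$-Lipschitz in $\ln G$, and $\xi\Lambda(G_j)\ge8$. By \eqref{eq:par},
\[
\gamma_j\le\ln(G_j/G_{j+1})\le\tfrac{1+\xi}{1-\xi}\gamma_j\le2\gamma_j\le1 .
\]
Hence $\kappa\int_{G_{j+1}}^{G_j}\frac{dG}{G\Lambda(G)}$ lies between $1$ and $\frac{1+\xi}{(1-\xi)^2(1-5\xi)}\le\frac1{1-8\xi}$. Since $G_1=\Delta$ and $G_{M+1}\le\eps<G_M$, the bounds on $M$ follow.

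Fix $n$ and put $\gamma':=(1-\xi)\gamma_n$. If $j>n$ and $\tau_{nj}\le1$, then $\ln(G_n/G_j)\le2\sum_{l=n}^{j-1}\gamma_l\le4$. So $\gamma_l\ge\gamma'$ for $n\le l\le j$, and $\tau_{nj}\ge\gamma'(j-n-\frac12)+\delta_1/G_n$. The indices $j=n$ and $j=n+1$ each contribute at most $2/\gamma'$ to $\kappa\sum_j\pi_{nj}$. We compare the remaining terms with an integral, using $\gamma'/2+\delta_1/G_n\ge e^{-\Lambda(G_n)}$. This gives
\[
\sum_j\pi_{nj}\le\frac{4+\Lambda(G_n)}{\kappa\gamma'}\le\frac{(1+\xi)(1-5\xi)}{1-\xi}\le1-2\xi ,
\]
as required. \qed

\subsection{The proof of Lemma~\ref{le:chain}: Properties of the chain}\label{ap:chain}
For the given $i$, put $e_l:=\nu k_l$ if $l<i$ and $e_l:=k_l$ if $l\ge i$. Then $e_ls_l=u_l-u_{l+1}$ for $l<i$, and $e_is_i=u_i$. Summation by parts gives, for $1\le j\le i$,
\begin{equation}\label{eq:parts}
\sum_{l=j+1}^iu_ld_l(h)+\sum_{l=j}^ie_ls_lh_l=u_jh_j,\qquad\sum_{l=j+1}^i\eta_lu_l^2+\sum_{l=j}^ie_ls_l^2=2G_j .
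\end{equation}
The second identity is the first one at $h=s$. From \eqref{eq:par} we also have
\begin{equation}\label{eq:weak}
\tfrac1\kappa\big(E_{n''}(h)-E_{n'}(h)\big)\le\tfrac\xi4\sum_{j\ge n'}k_jh_j^2\qquad(n'\le n'').
\end{equation}

We need a family of test fluxes. Let $j<i$ and $z\in[0,1]$. Mix the single arcs $(j,b)$ of height $zu_j$, with weight $(u_b-u_{b+1})/u_j$ for $j<b<i$ and weight $u_i/u_j$ for $b=i$. Give the remaining weight to the empty configuration. The result is an element of $\Kc_i$ with
\begin{equation}\label{eq:test}
\rho_l=zu_l\ \text{ for }j<l\le i,\qquad\rho_l=0\ \text{ otherwise},\qquad c\le\xi z^2G_j .
\end{equation}
Its cost is zero when $j=1$.

\smallskip\noindent(a) Clearly $\varphi_M(0)=0$. At $t=s$, the flux $\rho_l=u_l$ maximizes every term $\rho_ld_l(s)-\frac12\eta_l\rho_l^2$, and it is available at zero cost. So $\Phi_M$ and $E_M$ have the same value and gradient at $s$. Now \eqref{eq:parts} with $j=1$ and $i=M$ gives $\nabla\varphi_M(s)=0$ and $\varphi_M(s)=-s_1+G_1=-\Delta$. The last claim holds because $\varphi_M(t)-\frac12k_Mt_M^2$ is convex.

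\smallskip\noindent(b) Let $i>n$. We \emph{truncate} a configuration by deleting its arcs with $a\ge n$ and replacing $b$ by $\min\{b,n\}$ in the others. Applied to a mixture in $\Kc_i$, this produces an element of $\Kc_n$, preserves $\rho_l$ for $l\le n$, and does not increase the cost. For $t\in Z_n$ we have $d_l(t)=0$ when $l>n$, so $\Phi_i(t)\le\Phi_n(t)$. Since $\Phi_i\ge\Phi_n$ everywhere, their values and gradients agree at $t$. The other terms of $\varphi_i-\varphi_n$ also vanish to first order at $t$.

\smallskip\noindent(c) Write $\Sigma:=\sum_jk_jh_j^2$, and recall that $\kappa\xi\nu=5/\xi$.

\emph{The case $i\le n$.} By \eqref{eq:smooth}, at every $t$,
\[
\tfrac1\kappa E_i(h)+\tfrac12\sum_je_jh_j^2\le D_{\varphi_i}(t+h,t)\le E_i(h)+\Sigma\le\tfrac\kappa2Q_n(h).
\]
The left side is at least $\frac12Q_n(h)$. This follows from \eqref{eq:weak}, since $\pi_{nj}=0$ for $j<i$ and $\frac\xi2+\xi\nu+\pi_{nj}\le1$ for $j\ge i$.

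\emph{The upper bound for $i>n$ and $t\in Z_n$.} Take any mixture $(\rho,c)\in\Kc_i$ and evaluate the objective of $\Phi_i$ at $t+h$. The truncated mixture contributes at most $\Phi_n(t+h)$. For $l>n$ we have $d_l(t+h)=d_l(h)$. Write $\rho_l=\rho_l'+\rho_l''$, where $\rho'$ comes from the arcs with $a\le n$ and $\rho''$ from those with $a>n$. We use $\rho_l^2\ge(\rho_l')^2$.

In any one configuration, each index is an endpoint of at most two arcs. Hence the arcs with $a>n$, together with their costs, contribute
\[
\sum\Big(z(h_a-h_b)-\frac{\xi z^2}{2k_a}\Big)\le\frac1\xi\sum\big(k_ah_a^2+k_bh_b^2\big)\le\frac2\xi\Sigma .
\]

The sequence $(\rho'_l)_{l>n}$ is nonincreasing. So $\rho'_l=\sum_{j=l}^i\sigma_j$ with $\sigma_j\ge0$, and $\bar\sigma:=\sum_{j>n}\sigma_j\le u_n$. In particular $(\rho_l')^2\ge\sum_{j\ge l}\sigma_j^2$ and $\sum_j\sigma_j^2\le u_n^2$. Therefore
\begin{align*}
\sum_{l>n}\big(\rho_l'd_l(h)-\tfrac12\eta_l(\rho_l')^2\big)-\delta_1
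&\le\bar\sigma h_n-\frac{\eta_{n+1}}4\bar\sigma^2-\sum_{j>n}\Big[\sigma_jh_j+\frac{\sigma_j^2}2\Big(\frac{\eta_{n+1}}2+\sum_{l=n+2}^j\eta_l+\frac{2\delta_1}{u_n^2}\Big)\Big]\\
&\le\frac12\sum_{j\ge n}\frac{k_jh_j^2}{\tau_{nj}} .
\end{align*}
The last step uses \eqref{eq:par} and $u_n^2=2k_nG_n$. They show that $\eta_{n+1}/2\ge\tau_{nn}/k_n$ and that the inner parenthesis is at least $\tau_{nj}/k_j$.

We add the three contributions and use $1/\tau_{nj}\le\kappa\pi_{nj}+1$. By \eqref{eq:smooth} for $\Phi_n$ and the proof of (b),
\[
D_{\Phi_i}(t+h,t)\le E_n(h)+\frac\kappa2\sum_j\pi_{nj}k_jh_j^2+\Big(\frac12+\frac2\xi\Big)\Sigma+\delta_1 .
\]
By \eqref{eq:weak}, the other terms of $\varphi_i$ contribute at most $\frac1\kappa E_n(h)+(\frac\xi4+1)\Sigma$. Since $\frac32+\frac2\xi+\frac\xi4\le\frac5{2\xi}$, the upper bound follows.

\emph{The lower bound for $i>n$ and $t\in Z_n$.} We claim that, for every $j\ge n$,
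\begin{equation}\label{eq:max}
D_{\varphi_i}(t+h,t)\ge\tfrac1\kappa E_n(h)+\tfrac\xi2\sum_le_lh_l^2+\tfrac{1-2\xi}2k_jh_j^2 .
\end{equation}
For $j\ge i$ this is immediate from $e_j=k_j$. Let $n\le j<i$. By the proof of (b), $\Phi_i(t)$ has a maximizer in $\Kc_n$. Append to its configurations, independently, those of the mixture \eqref{eq:test}. The result lies in $\Kc_i$, so
\[
D_{\Phi_i}(t+h,t)\ge W:=\sum_{l=j+1}^i\big(zu_ld_l(h)-\tfrac12z^2\eta_lu_l^2\big)-\xi z^2G_j .
\]
Young's inequality gives $E_i(h)-E_n(h)\ge W$ as well. Since $t_j=0$, we deduce that
\[
D_{\varphi_i}(t+h,t)\ge\tfrac1\kappa E_n(h)+W+\tfrac12\sum_le_lh_l^2+\tfrac12k_j(h_j-\hat h)^2,
\]
where $\hat h$ is the projection of $h_j$ onto $[0,s_j]$. Next, use \eqref{eq:parts} and the inequality $\frac{1-\xi}2h_l^2-zs_lh_l\ge-\frac{z^2s_l^2}{2(1-\xi)}$ to get
\[
W+\tfrac{1-\xi}2\sum_le_lh_l^2\ge zu_jh_j-\Big(\frac1{1-\xi}+\xi\Big)z^2G_j\ge zu_jh_j-\frac{z^2G_j}{1-2\xi}.
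\]
For $z:=(1-2\xi)\hat h/s_j$, the right side equals $\frac{1-2\xi}2k_j\big(h_j^2-(h_j-\hat h)^2\big)$. This proves \eqref{eq:max}.

Finally, choose $j\ge n$ to maximize $k_jh_j^2$. Since $e_l\ge\nu k_l$ and $\sum_l\pi_{nl}\le1-2\xi$, the right side of \eqref{eq:max} is at least $\frac12Q_n(h)$. \qed

\subsection{The proof of Lemma~\ref{le:robust}: A robust example}\label{ap:robust}
For $\theta\in(0,1]$, choose a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1]$, vanishes on some $[\bar r,\infty)$, and satisfies $r|\chi'(r)|\le\theta$ and $r^2|\chi''(r)|\le\theta$. A fixed smooth step evaluated at $(\ln r)/T$ has these properties when $T$ is large.

\emph{A cutoff estimate.} Let $P$ be an orthogonal projection and $\zeta>0$. Let $r(\cdot)$ be the distance to a closed convex set, with $\norm{Px}-\zeta\le r(x)\le\norm{Px}$. Suppose that $\psi$ has an $L$-Lipschitz gradient, and that $|\psi|\le Lr^2$ and $\norm{\nabla\psi}\le Lr$ wherever $r\ge\zeta$. Put $c:=\chi(r/\zeta)$. We claim that $c\psi$ has a $5L$-Lipschitz gradient and that
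\begin{equation}\label{eq:glue}
\big|D_{c\psi}(y,x)-\chi(\varrho/\zeta)D_\psi(y,x)\big|\le5\theta L\norm{y-x}^2,\qquad\varrho:=\norm{Px}+\norm{Py}.
\end{equation}
Differentiate along $x+\sigma h$, where $h:=y-x$ and $\sigma\in[0,1]$. Where $r>0$, we have $|r'|\le\norm h$ and $0\le r''\le\norm h^2/r$ almost everywhere. Hence $|c'|\le\theta\norm h/r$ and $|c''|\le2\theta\norm h^2/r^2$, and both derivatives vanish where $r<\zeta$. It follows that $|(c\psi)''-c\psi''|\le4\theta L\norm h^2$, which gives the Lipschitz bound.

If $\varrho=0$, then $c=1$ on the segment. Otherwise, with $\sigma_0:=\norm{Px}/\varrho$, the triangle inequality gives $\varrho|\sigma-\sigma_0|\le\norm{P(x+\sigma h)}\le\varrho$. Therefore
\[
\int_0^1|c-\chi(\varrho/\zeta)|\,d\sigma\le\theta+\theta\int_0^1\ln\frac1{|\sigma-\sigma_0|}\,d\sigma\le3\theta .
\]
Integrating the second derivatives against $1-\sigma$ proves \eqref{eq:glue}.

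\emph{The function.} For $\zeta\in(0,1]$, put $\zeta_1:=\theta\zeta/(3\sqrt M)$ and $\zeta_2:=\bar r/\zeta$. Let $P_i$ be the projection onto the directions $v_i,\dots,v_M$ in their blocks. Let $r_i(x):=\big(\sum_{j\ge i}(|t_j(x)|-\zeta_1)_+^2\big)^{1/2}$, which is the distance to $\{x:|t_j(x)|\le\zeta_1\text{ for all }j\ge i\}$. Define
\[
\bar f:=f_M+\sum_{i=1}^{M-1}\chi(r_i/\zeta)(f_i-f_{i+1}),\qquad\hat f(x):=f_0(x)+\chi(\zeta\norm x)\big(\bar f(x)-f_0(x)\big).
\]
Below, $C$ denotes constants independent of $\theta$, $\zeta$, $D$, and $v$. Each $f_i$ has a $C$-Lipschitz gradient. By Lemma~\ref{le:chain}(b), $f_i-f_{i+1}$ vanishes to first order on $\ker P_i$. So \eqref{eq:glue} applies to each summand of $\bar f$, with $L=C$. It also applies to $\psi=\bar f-f_0$ with $r(x)=\norm x$ and scale $1/\zeta\ge1$, because $\psi(0)=0$ and $\norm{\nabla\psi(0)}=1$.

\smallskip\noindent(c) Let $y=x+h$. The numbers $\bar c_i:=\chi\big((\norm{P_ix}+\norm{P_iy})/\zeta\big)$ are nondecreasing in $i$. Thus $D_{\hat f}(y,x)$ is within $C\theta\norm h^2$ of a convex combination of the $D_{f_i}(y,x)$, $0\le i\le M$. Only indices $i\le n$ occur if $\bar c_n=1$, and only $i=0$ occurs if $\norm x>\zeta_2$. All indices $i\le n$ are covered by \eqref{eq:big}.

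It remains to treat $i>n$ when $|t_j(x)|\le\zeta_1$ for all $j\ge n$ and $\bar c_n<1$. Then $\norm{P_nx}\le\theta\zeta/3$, which forces $\norm h>\zeta/3$. So the point $x':=x-P_nx$ satisfies $t(x')\in Z_n$ and $\norm{x-x'}\le\theta\norm h$. Consequently $D_{f_i}(x+h,x)$ is within $C\theta\norm h^2$ of $D_{f_i}(x'+h,x')$, to which \eqref{eq:big} applies. Since $\ip{B_nh,h}\ge\xi\nu k_1\norm h^2$, statement (c) holds once $\theta$ is small. We fix such a $\theta$. The case $n=M$ shows that $\hat f$ is convex.

\smallskip\noindent(b) If $\norm x>\zeta_2$, then $\hat f=f_0$ near $x$. Otherwise, the cutoffs $\chi(r_i/\zeta)$ with $i\ge n$ equal $1$ near $x$, so $\bar f=f_n+\sum_{1\le i<n}\chi(r_i/\zeta)(f_i-f_{i+1})$ there. The value and gradient of $r_i^2$ at $x$ involve only the $v_j$ with $j<n$.

\smallskip\noindent(a) Clearly $\hat f(0)=0$. For small $\zeta$, the convex function $\hat f$ coincides with $f_M$ near its minimizer $(s_1v_1,\dots,s_Mv_M)$. Hence $\min\hat f=-\Delta$. Moreover, $\hat f\ge\min\{f_0,\bar f\}$, $f_0\ge0>-\Delta+\eps$, and $|\bar f-f_M|\le C\bar r^2\zeta^2$. If $|t_M(x)|\le\zeta_1$, then Lemma~\ref{le:chain}(a) gives
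\[
\bar f(x)+\Delta\ge\tfrac12k_M(s_M-\zeta_1)^2-C\bar r^2\zeta^2 .
\]
The right side tends to $G_M>\eps$ as $\zeta\to0$, so a small $\zeta$ completes the proof. \qed

\subsection{The proof of Lemma~\ref{le:weights}: Admissibility of the weights}\label{ap:weights}
All implied constants here are absolute. For $1\le i-j\le m$,
\[
w_{ij}=\frac{\mu_i^2}{\lambda_i^2}\cdot\frac{e^{\gamma(2i-j)}}{\mu_j(i-j+b)^2},\qquad 2i-j\le j+2m .
\]
For $i\ge1$ we have $1/\lambda_i\le1+b/i$. Therefore
\[
\frac{\mu_i^2}{\lambda_i^2}\le1+\frac bi,\qquad\frac1{\mu_j}\le1+\sqrt{\frac{2b}{j+1}},\qquad\sum_{j<n}\frac1{\mu_j}\le n+3\sqrt{bn}.
\]
The pairs with $i\le b$ have total weight $\Oc\big(\sum_{1\le i\le b}(bi)^{-1/2}\big)=\Oc(1)$. Every other pair satisfies
\begin{equation}\label{eq:wbound}
w_{ij}\le\frac{2e^2e^{\gamma j}}{\mu_j(i-j+b)^2}.
\end{equation}

Let $n\le2m$. Summing \eqref{eq:wbound} over $i\ge n$ gives
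\[
K_n=\Oc\Big(1+\sum_{j\le n}\frac1{\mu_j(n-j+b)}\Big).
\]
The terms with $j<n/2$ sum to at most $2(n+3\sqrt{bn})/(n+b)\le5$. The terms with $j\ge n':=\lceil n/2\rceil$ sum to at most $(1/b+\lambda_{n'})/\lambda_{n'}\le3$. Hence $K_n\le C_0\le S_{n-1}$ if $C_0$ is large enough.

Let $n>2m$. Every pair of positive weight counted in $K_n$ has $\lambda_i=\mu_i=\mu_j=\lambda_m$, and at most $r+1$ such pairs have $i-j=r$. Since $b\ge1$,
\[
K_n\le\frac{e^{\gamma(n+2m)}}{\lambda_m}\sum_{r=1}^m\frac{r+1}{(r+b)^2}\le e^{\gamma(n+2m)} .
\]
On the other hand, the hypothesis on $\lambda_m$ gives $a_j\ge e^{2\gamma m}(e^{\gamma(j+1)}-e^{\gamma j})$ for $j\ge m$. If $C_0\ge e^3$, then for all $n\ge0$,
\[
S_{n-1}\ge C_0+e^{2\gamma m}(e^{\gamma n}-e^{\gamma m})\ge e^{\gamma(n+2m)} .
\]
This proves \eqref{eq:cut} and $S_N\ge e^{\gamma N}$.

Finally, \eqref{eq:wbound} gives $\sum w_{ij}=\Oc\big(1+\frac1b\sum_{j<N}e^{\gamma j}/\mu_j\big)$. In the last sum, the terms with $j\le b$ contribute $\Oc(b)$ and the others contribute $\Oc(e^{\gamma N}/\gamma)$. Since $b\gamma\le1$, the bound on $\sum w_{ij}$ follows. \qed

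\end{document}
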